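# Capacitated Star Packing in General Graphs Is Harder to Approximate than Maximum Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for some constant $\delta>0$, maximum capacitated star packing in general graphs is NP-hard to approximate within $1-1/e-\delta$, even with three distinct star sizes. We also give, for arbitrary sizes and every fixed $\varepsilon>0$, a randomized polynomial time algorithm with expected ratio $\frac12-\varepsilon$.

**Key Words.** Star packing, Hardness of approximation, Maximum coverage, Randomized rounding.

## 1. Introduction

An instance of MAXIMUM CAPACITATED STAR PACKING is a complete undirected graph $G=(V,E)$ with edge weights $w\ge0$, together with integers $c_1\ge\cdots\ge c_p$ such that $\sum_i(c_i+1)=|V|$. A *star of size* $c$ joins one vertex, its *center*, to $c$ others, its *leaves*. The task is to partition $V$ into stars of sizes $c_1,\ldots,c_p$ of maximum total weight. We denote an optimal solution by $OPT$. A packing in which some stars are missing or too small can be completed without loss of weight, and we use this fact freely.

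In the *bipartite* version, centers and leaves are drawn from two disjoint sets. In general graphs a vertex that becomes a center also gives up what it could have earned as a leaf. We show that this conflict lowers the best achievable approximation ratio.

*Previous Work.* Arkin, Hassin, Rubinstein, and Sviridenko [1] obtained the ratio $\frac12$ in bipartite graphs and $\frac13$ in general graphs. We know of no published improvement on $\frac13$ for arbitrary weights and sizes. Set packing algorithms do better for small stars; for example, [13] gives $\frac23-\varepsilon$ when all sizes are 2. When the number of stars is unrestricted, the ratio $\frac12$ is known, both without capacities [11] and with capacities attached to the vertices [9].

The strongest hardness bound we know of is $1-1/e+\varepsilon$, inherited from Feige's theorem on MAXIMUM COVERAGE [6]. The stronger bounds for non-monotone submodular maximization [12] concern functions given by an oracle and do not apply here.

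In bipartite graphs with a fixed number of distinct sizes, Feige's bound is tight. To see this, regard each pair (vertex, size) as a source in a transportation problem. The optimal profit is a monotone submodular function of the set of sources [10]. It is to be maximized under a partition matroid and one cardinality constraint per size, so the randomized algorithm of [4] has ratio $1-1/e-\varepsilon$.

*Our Results.* For general graphs we prove the following.

- There is a constant $\delta>0$ such that approximation within $1-1/e-\delta$ is NP-hard, even with three distinct sizes and two distinct positive weights. Thus, with three sizes, general graphs are strictly harder than bipartite graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- For every fixed $\varepsilon>0$, a randomized polynomial time algorithm has expected ratio $\frac12-\varepsilon$, for arbitrary weights and sizes.

Our $\delta$ depends on PCP parameters and is very small, and the exponent of our running time depends on $\varepsilon$. The exact threshold remains open.

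## 2. Hardness of Approximation

We use the following form of Feige's theorem.

THEOREM 1 ([6]; [5, Proposition 3.2]). *For every $0<\varepsilon<1/e$ there are an integer $D$ and a polynomial time reduction that maps a 3CNF formula to an integer $k$ and a family $\mathcal F$ of subsets of a set $U$, with the following properties. Every set has $|U|/k$ elements, and every element lies in at most $D$ sets.*

- *If the formula is satisfiable, then some $k$ sets cover $U$.*
- *Otherwise, for every $t\ge0$, any $tk$ sets cover at most a fraction $1-e^{-t}+\varepsilon$ of $U$.*

The statement in [5] covers $t$ up to any given constant, which suffices since the bound is trivial for $t\ge\ln(1/\varepsilon)$. The bound $D$ comes from Feige's construction: an element belongs to one random string of the verifier, and the sets containing it are indexed by a prover and an answer, of which there are constantly many. Instances with $|\mathcal F|<k$ are trivially negative, so by listing each set twice we may assume $2\le|\mathcal F|/k\le D$.

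### 2.1. *A Layered Problem*

A *layered instance* is a digraph with vertex layers $L_1,\ldots,L_4$, whose arcs lead from $L_1\cup L_2$ to $L_3$ and from $L_3$ to $L_4$. Vertices of $L_3\cup L_4$ have non-negative profits, and there are integer budgets $1\le b_i\le|L_i|$ for $i=1,2,3$.

For $Z\subseteq L_1\cup L_2\cup L_3$, let $val(Z)$ be the total profit of the vertices *outside* $Z$ that have an in-neighbor in $Z$. A random set $Z$ is *admissible* if $\mathbb E|Z\cap L_i|\le b_i$ for $i=1,2,3$.

The next lemma uses geometrically growing layers with decreasing weights, as does Example 3 of [1].

LEMMA 2. *Given a layered instance with $n$ vertices and maximum profit $\omega$, and an integer $M\ge2$, one can construct, in time polynomial in $M$ and the input size, a star packing instance with three distinct sizes such that:*

(a) *$w(OPT)\ge val(Z)$ whenever $|Z\cap L_i|=b_i$ for $i=1,2,3$;*

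(b) *$w(OPT)\le\mathbb E\,val(Z)+6n^2\omega/M$ for some admissible $Z$.*

*If profits are constant within each layer, there are at most two distinct positive weights.*

PROOF. Let $N=M^2$. A vertex of $L_1$ gets one copy, with the empty index. Vertices of $L_2$, $L_3$, and $L_4$ get copies indexed by $[N]$, $[N]^2$, and $[N]^2\times[M]$, respectively. For every arc $(u,v)$, join a copy of $u$ to a copy of $v$ if the first index is a prefix of the second. The weight of this edge is the profit of $v$ divided by the number of copies of $v$. All other edges have weight zero.

We require $b_1$ stars of *type* 1 and size $nN^2M$, $b_2N$ stars of type 2 and size $nN$, and $b_3N^2$ stars of type 3 and size $nM$. They need more vertices than there are copies, and we add dummy vertices to make up the difference.

For (a), center a star of type $i$ at every copy of every vertex of $Z\cap L_i$. Each such star can hold all the neighbors of its center in later layers. Hence every copy of every vertex counted in $val(Z)$ can be attached.

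For (b), call a positive edge of $OPT$ *proper* if, for some $i$, its star has type $i$, its center is in layer $i$, and its leaf is in a later layer. Every other positive edge is covered by a row of the following table.

| Kind of edge | Bound on total weight |
|---|---|
| Leaf in layer 1 or 2 | $nN\cdot\omega/N^2$ |
| Leaf in layer 3, center in layer 4 | $nN^2\cdot\omega/(N^2M)$ |
| Center in layer 1, type 2 or 3 | $n\cdot nN\cdot\omega/N^2$ |
| Center in layer 2, type 3 | $nN\cdot nM\cdot\omega/N^2$ |
| Center in layer 2, type 1 | $n\cdot nN\cdot\omega/N^2$ |
| Center in layer 3, type 1 or 2, leaf in layer 4 | $nN\cdot nM\cdot\omega/(N^2M)$ |

The first two rows count leaves, and the others count stars and their positive edges. Each entry is at most $n^2\omega/M$.

Choose $(a,a')\in[N]^2$ uniformly. Put $v\in L_i$, $i\le 3$, in $Z$ if its copy indexed by a prefix of $(a,a')$ is the center of a star of type $i$. Then $Z$ is admissible. If a copy of $v$ whose index begins with $(a,a')$ is the leaf of a proper edge, then $v$ is counted in $val(Z)$. Thus the proper edges weigh at most $\mathbb E\,val(Z)$. □

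### 2.2. *The Construction*

We first describe the idea. For a satisfiable formula, a fraction $\xi$ of $L_3$ serves as centers and all other profit is collected. For an unsatisfiable formula, the first two layers can reach a fraction of about $1-e^{-(1-\xi)}$ of $L_3$. This exceeds $(1-1/e)(1-\xi)$ by at most $(1-2/e)\xi<0.27\xi$. However, serving $L_4$ well will force the centers in $L_3$ to be spread so evenly that 40% of them lie on reached vertices. This loss outweighs the excess.

Define
$$\ell(y)=1-\frac2e+\frac ye,\qquad \psi(y)=\ell(y)-(1-e^{-y}).$$
The line $\ell$ is tangent to $1-e^{-y}$ at $y=1$. Hence $\psi$ is convex, and it is positive except at $y=1$.

We apply Theorem 1 to the same formula three times, with errors $\varepsilon_i$, obtaining $(U_i,\mathcal F_i,k_i)$ and constants $D_i$. The errors are chosen in the following order.

1. Let $\varepsilon_1=10^{-7}$ and $\eta=\varepsilon_1/D_1$.
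2. By convexity, $\psi(y)/|y-1|$ is bounded away from zero for $|y-1|\ge\eta/2$. So there is a positive integer $\lambda$ with
$$|y-1|\le\frac\eta2\bigl(1+\lambda\psi(y)\bigr)\quad\text{for all }y\ge0.\tag{1}$$
Let $\varepsilon_2=1/(100\lambda)$.
3. Let $\varepsilon_3=1/(100D_1D_2)$.

Put $d_i=|\mathcal F_i|/k_i$, $\xi=1/(d_1d_2)$, and $W=\lambda\xi$. Then
$$\varepsilon_3+W\varepsilon_2\le0.02\,\xi.\tag{2}$$

The layers and budgets are
$$\begin{aligned}
L_1&=\mathcal F_1\times\mathcal F_3, & b_1&=(|\mathcal F_1|-k_1)k_3,\\
L_2&=\mathcal F_1\times\mathcal F_2\times\mathcal F_3, & b_2&=k_1(|\mathcal F_2|-k_2)k_3,\\
L_3&=\mathcal F_1\times\mathcal F_2\times U_3, & b_3&=k_1k_2|U_3|,\\
L_4&=U_1\times U_2\times U_3^{D_1}.
\end{aligned}$$
We write $P,Q,R$ for members of $\mathcal F_1,\mathcal F_2,\mathcal F_3$, respectively. The arcs are as follows.

- Whenever $g\in R$, there are arcs from $(P,R)$ and from $(P,Q,R)$ to $(P,Q,g)$.
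- For $u\in U_1$, let $P_1(u),P_2(u),\ldots$ be the sets containing $u$. Whenever $u'\in Q$, there is an arc from $(P_i(u),Q,g_i)$ to $(u,u',g_1,\ldots,g_{D_1})$.

Vertices of $L_3$ have profit $1/|L_3|$, and vertices of $L_4$ have profit $W/|L_4|$. The instance has polynomial size. Let $Y=1-\xi+W$.

LEMMA 3. *If the formula is satisfiable, then some $Z$ meets the budgets exactly and has $val(Z)=Y$.*

PROOF. Let $\mathcal F_i^*$ be a cover of $U_i$ by $k_i$ sets. Take the union of
$$(\mathcal F_1\setminus\mathcal F_1^*)\times\mathcal F_3^*,\qquad \mathcal F_1^*\times(\mathcal F_2\setminus\mathcal F_2^*)\times\mathcal F_3^*,\qquad \mathcal F_1^*\times\mathcal F_2^*\times U_3.$$
The third set is a fraction $\xi$ of $L_3$ and reaches all of $L_4$. The first two reach the rest of $L_3$. □

### 2.3. *Unsatisfiable Formulas*

Assume that the formula is unsatisfiable, and fix any $Z$, regardless of the budgets. Define
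$$\mu_P=\frac{|\{R:(P,R)\in Z\}|}{k_3},\quad \nu_{PQ}=\frac{|\{R:(P,Q,R)\in Z\}|}{k_3},\quad t_{Pg}=\frac{|\{Q:(P,Q,g)\in Z\}|}{k_2}.$$
Let $\mu$ and $\nu$ be the averages of the $\mu_P$ and of the $\nu_{PQ}$. Let $t_P$ be the average of $t_{Pg}$ over $g\in U_3$, and let
$$t=\frac1{k_1}\sum_Pt_P=\frac{|Z\cap L_3|}{b_3}.$$

Let $G_P\subseteq U_3$ be the union of the sets $R$ with $(P,R)\in Z$, and let $\kappa_P=|G_P|/|U_3|$. Call $P$ *poor* if $\kappa_P<\frac12$, and let $\beta$ be the fraction of poor sets in $\mathcal F_1$. Put
$$\Gamma=\frac1{k_1|U_3|}\sum_P\sum_{g\in G_P}t_{Pg}.$$
Then $\xi\Gamma$ is the fraction of $L_3$ that lies in $Z$ and has an in-neighbor in $Z\cap L_1$.

Finally, let $\langle\cdot\rangle$ denote the average over $(u,g_1,\ldots,g_{D_1})\in U_1\times U_3^{D_1}$, and define
$$T=\sum_it_{P_i(u)g_i},\qquad \bar T=\sum_{P\ni u}t_P,\qquad \Delta=\langle\psi(T)\rangle.$$
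Thus $\bar T$ is the average of $T$ for fixed $u$. Since each $P$ is a fraction $1/k_1$ of $U_1$, we have $\langle T\rangle=\langle\bar T\rangle=t$.

LEMMA 4. *The contributions $val_3$ and $val_4$ of $L_3$ and $L_4$ to $val(Z)$ satisfy*
$$val_3\le\ell(\mu+\nu)+\varepsilon_3-\xi\Gamma,\tag{3}$$
$$val_3\le\ell(\mu)+\varepsilon_3+\nu-\beta/60,\tag{4}$$
$$val_4\le W\bigl(\ell(t)+\varepsilon_2-\Delta\bigr).\tag{5}$$

PROOF. Fix $P$ and $Q$. By Theorem 1, the fraction of the vertices $(P,Q,g)$ with an in-neighbor in $Z$ is at most $\ell(\mu_P+\nu_{PQ})+\varepsilon_3$. Averaging, and subtracting the vertices counted by $\xi\Gamma$, gives (3).

The same fraction is at most $\kappa_P+\nu_{PQ}$, because each $R$ has $|U_3|/k_3$ elements. We always have $\kappa_P\le\ell(\mu_P)+\varepsilon_3$. If $P$ is poor, then
$$\kappa_P\le\min\{\tfrac12,1-e^{-\mu_P}\}+\varepsilon_3\le\ell(\mu_P)-\psi(\ln2)+\varepsilon_3,$$
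since $\psi$ decreases on $[0,\ln2]$ and $\ell$ increases. As $\psi(\ln2)>0.019>\frac1{60}$, averaging gives (4).

For fixed $u,g_1,\ldots,g_{D_1}$, the elements $u'$ for which $(u,u',g_1,\ldots,g_{D_1})$ is reached lie in a union of at most $Tk_2$ sets of $\mathcal F_2$. Their fraction is at most $\ell(T)-\psi(T)+\varepsilon_2$, and (5) follows. □

LEMMA 5. *If $\Delta\le1/\lambda$ and at most $1000k_1$ sets are poor, then $\Gamma\ge0.4$.*

PROOF. By (1), $\langle|T-1|\rangle\le\eta$. Jensen's inequality gives $\langle|\bar T-1|\rangle\le\eta$. Consequently $|t-1|\le\eta$ and $\langle|T-\bar T|\rangle\le2\eta$.

We first show that $t_{Pg}$ hardly depends on $g$. For fixed $u$ and $g_i$, the average of $T-\bar T$ over the other coordinates is $t_{P_i(u)g_i}-t_{P_i(u)}$. Apply Jensen's inequality, sum over the at most $D_1$ values of $i$, and average over $u$. This yields
$$\frac1{k_1|U_3|}\sum_{P,g}|t_{Pg}-t_P|\le D_1\langle|T-\bar T|\rangle\le2\varepsilon_1.$$
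Therefore
$$\Gamma\ge\frac1{k_1}\sum_P\kappa_Pt_P-2\varepsilon_1.\tag{6}$$

We next show that the values $t_P$ cannot concentrate on the poor sets. Let $\sigma=10^{-4}$, and call $P$ *large* if $t_P\ge\sigma$. Let $H(u)$ be the sum of $t_P$ over the large sets containing $u$, and let $H'=\min\{H,1\}$.

Select each $P$ independently with probability $\min\{1,t_P\}$. The expected number of selected sets is at most $tk_1$. By Theorem 1 and convexity, the expected uncovered fraction of $U_1$ is at least
$$e^{-t}-\varepsilon_1\ge\frac1e-\eta-\varepsilon_1.$$
On the other hand, $\max\{0,1-y\}\le e^{-y-y^2/2}$ for $y\ge0$. So $u$ remains uncovered with probability at most
$$e^{-\bar T}e^{-\sigma H'/2}\le\frac1e\Bigl(1-\frac{\sigma H'}4\Bigr)+|\bar T-1|.$$
Comparing the two bounds gives $\langle H'\rangle\le4e(2\eta+\varepsilon_1)/\sigma<0.033$. Since $H\le\bar T$, we have $H\le H'+|\bar T-1|$, and hence
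$$\frac1{k_1}\sum_{P\text{ large}}t_P=\langle H\rangle\le0.04.$$

The poor sets that are not large contribute at most $1000\sigma=0.1$ to $t$. Thus the sets that are not poor contribute at least $1-\eta-0.14\ge0.85$. By (6), $\Gamma\ge0.425-2\varepsilon_1\ge0.4$. □

THEOREM 6. *There is a constant $\delta>0$ such that it is NP-hard to approximate* MAXIMUM CAPACITATED STAR PACKING *within $1-1/e-\delta$, even with three distinct sizes and two distinct positive weights.*

PROOF. Suppose that the formula is unsatisfiable, and let
$$B(Z)=\ell(\mu+\nu)+W\ell(t)+0.02\,\xi.$$
By (2), (3), and (5), every $Z$ has $val(Z)\le B(Z)$. We claim that if $\nu\le10/d_1$, then
$$val(Z)\le B(Z)-0.4\,\xi.\tag{7}$$
If more than $1000k_1$ sets are poor, then $\beta/60-\nu\ge6/d_1\ge\xi$, and we use (4) in place of (3). If $\Delta>1/\lambda$, then the term $W\Delta$ in (5) exceeds $\xi$. In the remaining case Lemma 5 gives $\xi\Gamma\ge0.4\,\xi$ in (3). This proves (7).

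Now let $Z$ be admissible. The budgets give
$$\mathbb E\mu\le1-1/d_1,\qquad \mathbb E\nu\le1/d_1-\xi,\qquad \mathbb Et\le1.$$
By Markov's inequality, (7) holds with probability at least $0.9$. Since $\ell$ is affine and increasing,
$$\begin{aligned}
\mathbb E\,val(Z)&\le\ell(1-\xi)+W\ell(1)+0.02\,\xi-0.36\,\xi\\
&=\Bigl(1-\frac1e\Bigr)Y+\Bigl(1-\frac2e-0.34\Bigr)\xi\le\Bigl(1-\frac1e\Bigr)Y-\frac{\xi}{20}.
\end{aligned}$$

Let $\delta=1/(60(1+\lambda)D_1D_2)$. Since $Y\le1+\lambda$, we have $\xi/20\ge3\delta Y$. Apply Lemma 2 with a polynomially large $M\ge6n^2\omega/(\delta Y)$. An unsatisfiable formula gives $w(OPT)\le(1-1/e-2\delta)Y$, whereas by Lemma 3 a satisfiable one gives $w(OPT)\ge Y$. □

## 3. Approximation Algorithm

We round a configuration linear program, in the manner of [8], and resolve conflicts by exponential clocks, a device used for multiway cut in [2]. The clocks respect the prescribed numbers of stars only in expectation, and one valuable star can block many centers at once. We therefore isolate the centers of the valuable stars by random separation [3]. These stars are rounded separately, with a simple form of contention resolution [7].

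Let $n=|V|$, and let $1/\varepsilon\ge10$ be an integer. It suffices to obtain the ratio $\frac12-O(\varepsilon)$. In a non-trivial instance $w(OPT)$ is at least the largest edge weight. So, by scaling and rounding down, we may assume at a loss of $\varepsilon\,w(OPT)$ that the weights are integers of size at most $n/\varepsilon$. We can then guess $\Omega=w(OPT)$. If $p\le\varepsilon^{-6}$, we enumerate the centers and solve a transportation problem, so assume $p>\varepsilon^{-6}$.

### 3.1. *Linear Program*

Let $b=\varepsilon^{-5}$. Guess $r\in\{0,b,\ldots,(1/\varepsilon-1)b\}$ such that stars $r+1,\ldots,r+b$ of $OPT$ together weigh at most $\varepsilon\Omega$. Guess also the centers $v_1,\ldots,v_r$ of its first $r$ stars.

Split the indices $r+1,\ldots,p$ into consecutive blocks of lengths $n_1=b$ and $n_{k+1}=\lfloor(1+\varepsilon)n_k\rfloor$. There are $K=O(\varepsilon^{-1}\log n)$ complete blocks, $K\ge1$, followed by an incomplete and possibly empty block $K+1$. Let $\gamma_k$ be the smallest size in block $k\le K$, and put
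$$\theta=\frac{\varepsilon^6\Omega}K,\qquad \theta_k=\frac{\varepsilon\Omega}{Kn_k}.$$

Let $A$ contain $v_1,\ldots,v_r$, and every other vertex independently with probability $\varepsilon$. A *configuration* is a star $S$ with no leaf in $A$, together with a label, subject to the following rules.

- If the center is $v_i$, then the label is $0$ and the size is at most $c_i$.
- Otherwise the label is some $k\in[K]$ and the size is at most $\gamma_k$.
- If the center is not in $A$, then $w(S)\le\theta$.

Configurations centered in $A$ are *reserved*, and the others are *ordinary*. Consider the program
$$\max\sum_Sw(S)x_S\quad\text{subject to}\quad\sum_{S\ni v}x_S\le1\ \ (v\in V),\quad \sum_{S\text{ of label }k}x_S\le(1-\varepsilon)n_k\ \ (k\in[K]),\quad x\ge0.\tag{8}$$
For a given center and label, dual separation is a knapsack problem with a cardinality bound and polynomially bounded integer weights, which dynamic programming solves. Hence the ellipsoid method finds an optimal solution of polynomial support.

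LEMMA 7. *For correct guesses, the value of (8) is at least $(1-5\varepsilon)\Omega$ with probability at least $\frac12\varepsilon^{K/\varepsilon^6}$.*

PROOF. Delete from $OPT$ the stars of block 1. For each $k\in[K]$, keep the $n_k$ heaviest stars of block $k+1$, or all of them if there are fewer, and label them $k$. Their sizes are at most $\gamma_k$. So far we have lost at most $2\varepsilon\Omega$.

At most $K/\varepsilon^6$ stars weigh more than $\theta$. All their centers lie in $A$ with probability at least $\varepsilon^{K/\varepsilon^6}$. Given this event, each leaf still lies in $A$ with probability $\varepsilon$. So, with conditional probability at least $\frac12$, deleting the leaves in $A$ costs at most $2\varepsilon\Omega$. Set $x_S=1-\varepsilon$ for the resulting stars. □

### 3.2. *Rounding*

Fix an optimal $x$, and consider only configurations in its support. For $v\notin A$, let $h_v$ be the total $x$-value of the reserved configurations containing $v$. The ordinary configurations containing $v$ have total value at most $u_v=1-h_v$.

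Let $\mathcal B(v,k)$ consist of the ordinary configurations in which $v$ is the center, or is a leaf on an edge of weight at least $\theta_k$. These are the configurations that can block a star of label $k$ at $v$.

Define $\phi(h)$ by $\int_0^{\phi(h)}e^{-(1-h)t}\,dt=1$. Thus $\phi(h)=\ln(1/h)/(1-h)$, which decreases from $\phi(0)=\infty$ to $\phi(1)=1$. Let $\Lambda=\ln(1/\varepsilon)$.

Algorithm Round is given in Figure 1. In it, $q_{av}=\mathbb E[1/(1+N_{av})]$, where $N_{av}$ is the number of offers that $v$ receives from $A\setminus\{a\}$. This quantity is computable by dynamic programming, and
$$q_{av}\ge1-\tfrac12\mathbb EN_{av}\ge1-\tfrac12h_v\ge2^{-h_v}.$$

> *Round*
>
> **input** The set $A$ and a solution $x$ of (8).
>
> **returns** A partial packing.
>
> **begin**
>
> 1. Each ordinary $S$ draws an independent exponential *clock* $\tau_S$ of rate $x_S$. Let $v$ be its center and $k$ its label. If $\tau_S\le\min\{\phi(h_v),\Lambda\}$ and $\tau_S$ is the smallest clock in $\mathcal B(v,k)$, then *open* $S$ with probability $\exp\bigl(-(u_v-x(\mathcal B(v,k)))\tau_S\bigr)$.
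> 2. Independently, each $a\in A$ opens at most one configuration centered at $a$, choosing $S$ with probability $x_S$, and makes an *offer* to each of its leaves.
> 3. Each vertex $v$ with offers picks one uniformly. If it comes from $a$, then $v$ *confirms* it with probability $2^{-h_v}/q_{av}$.
> 4. A vertex *defects* if it has a confirmed offer and all ordinary configurations containing it have clocks above $\ln2$. In that case *select* the edge of the offer.
> 5. Select an edge of an open ordinary $S$ if neither end defects and $\tau_S$ is the smallest clock among the ordinary configurations containing its leaf.
> 6. Delete each edge selected in Step 5 whose leaf is the center of an open configuration.
> 7. For each $k\in[K]$, if more than $n_k$ configurations of label $k$ are open, delete all their edges.
>
> **return** the remaining selected edges.
>
> **end** *Round*

**Fig. 1.** Algorithm Round.

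Every vertex is the center of at most one open configuration and the leaf of at most one selected edge. After Step 6, no vertex is the center of one remaining edge and the leaf of another. After Step 7, the stars of label $k$ can be assigned to the indices of block $k$. Hence the output is a partial packing.

An ordinary $S$ centered at $v$ is opened at time $t\le\min\{\phi(h_v),\Lambda\}$ with density $x_Se^{-u_vt}$. By the definition of $\phi$, it is therefore opened with probability at most $x_S$.

LEMMA 8. *Each edge of a configuration $S$ is selected, as an edge of $S$, with probability at least $(\frac12-\varepsilon)x_S$.*

PROOF. Once made, an offer to $v$ is confirmed with probability exactly $2^{-h_v}$. Hence an edge of a reserved $S$ with leaf $v$ is selected with probability at least $x_S2^{-h_v}2^{-u_v}=x_S/2$. It also follows that $v$ has a confirmed offer with probability $h_v2^{-h_v}$, independently of Step 1.

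Let $S$ be ordinary, and consider its edge from the center $v$ to a leaf $j$. Put $H=h_v+h_j$ and $s=2-H$. For $t\le\min\{\phi(h_v),\Lambda\}$, the event that $S$ is opened at time $t$ and has the smallest clock at $j$ has density at least $x_Se^{-st}$. If $t\le\ln2$, then neither end defects. Otherwise, some end defects with probability at most
$$h_v2^{-h_v}+h_j2^{-h_j}\le H2^{-H/2}=:\rho,$$
by the concavity of $y2^{-y}$ on $[0,1]$.

If $H\ge1$, the times up to $\ln2$ already contribute at least $x_S\int_0^{\ln2}e^{-t}dt=x_S/2$.

Suppose that $H<1$. We have $\phi(h_v)\ge\phi(H)$ and $\int_\Lambda^\infty e^{-st}dt\le\varepsilon$. So the probability is at least $(I-\varepsilon)x_S$, where
$$I=\int_0^{\ln2}e^{-st}dt+(1-\rho)\int_{\ln2}^{\phi(H)}e^{-st}dt=\frac{1-H\bigl[\frac14\,2^{H/2}+(1-\rho)H^{1/(1-H)}\bigr]}{2-H}.$$
It remains to show that the bracket is at most $\frac12$. Let $y=\sqrt H$. The inequality $\ln(1/H)\ge2(1-H)/(1+H)$ gives $H^{1/(1-H)}\le y/e$. Moreover, $2^{H/2}\le1+(\sqrt2-1)y$ and $\rho\ge y^2/\sqrt2$. The bracket is thus at most
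$$0.25+0.472y-0.26y^3,$$
whose maximum on $[0,1]$ is less than $0.495$. □

LEMMA 9. *Let $X$ be the number of open configurations of label $k\ge1$. Every $S$ of label $k$ satisfies $\Pr[S\text{ is open and }X>n_k]\le3\varepsilon x_S$.*

PROOF. We have $\mathbb EX\le(1-\varepsilon)n_k$, and we first bound the variance. Configurations with the same center are never both open, and a reserved configuration is independent of those with other centers.

Let $S$ and $S'$ be ordinary, of label $k$, with distinct centers $v$ and $v'$. Put
$$o(v,v')=x\bigl(\mathcal B(v,k)\cap\mathcal B(v',k)\bigr)\le1.$$
Compare the joint density of opening them at times $t,t'\le\Lambda$ with the product of the separate densities. A configuration $C$ in the intersection contributes $e^{-x_C(t+t')}$ to the product, and at most $e^{-x_C\min\{t,t'\}}$ to the joint density. All other factors agree. Hence the covariance of the two events is at most
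$$x_Sx_{S'}\bigl(e^{\Lambda o(v,v')}-1\bigr)\le x_Sx_{S'}\,o(v,v')/\varepsilon.$$

An ordinary configuration weighs at most $\theta$. It therefore belongs to $\mathcal B(v',k)$ for at most $1+\theta/\theta_k=1+\varepsilon^5n_k\le2\varepsilon^5n_k$ vertices $v'$. So $\sum_{v'}o(v,v')\le2\varepsilon^5n_k$. The configurations centered at any $v'$ have total value at most 1, and we obtain
$$\operatorname{Var}X\le n_k+2\varepsilon^4n_k^2\le3\varepsilon^4n_k^2.$$
Chebyshev's inequality gives $\Pr[X\ge n_k]\le3\varepsilon^2$.

If $S$ is reserved, the contribution of the other centers to $X$ is independent of whether $S$ is open. This gives the bound $3\varepsilon^2x_S$.

If $S$ is ordinary, let $X'$ be the value of $X$ when $\tau_S$ is replaced by $\infty$ and all other random choices are unchanged. Then $X'$ is independent of $\tau_S$, and $X\le X'+1$. Moreover, $X=X'$ when $\tau_S>\Lambda$, so $\Pr[X'\ge n_k]\le3\varepsilon^2e^{\Lambda x_S}$. The probability in the lemma is at most
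$$\Pr[\tau_S\le\Lambda]\,\Pr[X'\ge n_k]\le3\varepsilon^2\bigl(e^{\Lambda x_S}-1\bigr)\le3\varepsilon x_S.\qquad\square$$

THEOREM 10. *For every fixed $\varepsilon>0$, there is a randomized polynomial time algorithm for* MAXIMUM CAPACITATED STAR PACKING *whose solution has expected weight at least $(\frac12-\varepsilon)w(OPT)$.*

PROOF. Suppose that Step 6 deletes an edge of $S$ because its leaf $j$ is the center of an open $S'$ of label $k$. Since $j\notin A$, the configuration $S'$ is ordinary. By Step 5, $\tau_S<\tau_{S'}$, and so by Step 1, $S\notin\mathcal B(j,k)$. The edge therefore weighs less than $\theta_k$. Each open configuration causes at most one such deletion, so the expected loss in Step 6 is at most $\sum_kn_k\theta_k=\varepsilon\Omega$.

When (8) has value at least $(1-5\varepsilon)\Omega$, Lemmas 8 and 9 show that Round returns expected weight at least
$$\bigl(\tfrac12-4\varepsilon\bigr)(1-5\varepsilon)\Omega-\varepsilon\Omega\ge\bigl(\tfrac12-8\varepsilon\bigr)\Omega.$$

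There are polynomially many guesses. For each of them, repeat the choice of $A$ and the rounding $\lceil2\Lambda\varepsilon^{-K/\varepsilon^6}\rceil$ times. This number is polynomial in $n$ because $K=O(\varepsilon^{-1}\log n)$. By Lemma 7, with probability at least $1-\varepsilon$ some trial has a program of the required value. Return a completion of the best packing found.

Sampling with polynomially many bits changes the expectation by an exponentially small fraction of $\Omega$. The ratio is thus $\frac12-O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. □
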